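# A Proof of the Syn2real Scaling Law for Wide ReLU Networks: What Is Your Transfer Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mikami et al. (2021) observed that a network pre-trained on $n$ synthetic examples and fine-tuned on $s$ real ones has test error close to $\delta(\gamma+n^{-\alpha})s^{-\beta}$. Why is this a product, and what is the transfer gap $\gamma$? We answer both questions for infinitely wide two-layer ReLU networks that learn features during pre-training, receive a new head, and are fine-tuned in the kernel regime on a rough target, such as a function with class boundaries. We compute the exact leading constant of the fine-tuning curve. It shows that pre-training multiplies the real data by an explicit factor, which compares the directions of the neurons with the normals to the edges of the target. For noisy gradient training on an arbitrary bounded simulator, we deduce the law with $\alpha=1$ and an exact gap, and we construct a simulator with the smallest possible gap. For gradient flow on a simulator that teaches $k$ of $d$ input directions, we prove the law up to constant factors with $\alpha=(d-k)\beta/2$, and show that no pre-training algorithm improves it.

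## 1 Introduction

Synthetic data can be produced without limit, so the practical question in synthetic-to-real (syn2real) transfer is when to stop producing it. Mikami et al. (2021) proposed to decide this by fitting

$$
L(n,s)=\delta\,(\gamma+n^{-\alpha})\,s^{-\beta}. \tag{1}
$$

A large gap $\gamma$ means that the simulator should be changed. Barnett (2024) found the same form in language models.

The law has remained empirical. The supporting theorem of Mikami et al. is an upper bound, and its counterpart of $\gamma$ can be made arbitrarily small by widening the network, however different the two tasks are. It therefore does not say what the gap measures. The product form is also surprising: it says that a fixed amount of synthetic data removes a fixed fraction of the error even as $s\to\infty$.

We show that (1) follows from the *geometry of the neurons* that pre-training leaves behind. At large $s$, the remaining error lies at high frequencies. A high frequency in direction $w$ is fitted by the neurons whose kinks are normal to $w$. The density of those neurons thus acts in the same way at every scale, and its effect survives as a constant factor.

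The paper makes the following contributions.

- We find the exact asymptotic fine-tuning error of every backbone with a continuous positive neuron density (Theorem 1). For uniform inputs, the loss relative to the best backbone is given by a Rényi divergence. Pre-training in the kernel regime has no effect at this order (Corollary 2).
- We derive (1), uniformly in $s$, for arbitrary nonlinear simulators, and construct an optimal simulator (Theorem 3).
- We prove matching upper and lower bounds of the form (1) for gradient flow, with $\gamma$ a power of a distance between the tasks (Theorem 4). The rate is optimal among all pre-training algorithms (Theorem 5).

## 2 Related Work

**Scaling laws for transfer.** Hernandez et al. (2021) reported that pre-training acts as a multiplier of the fine-tuning data. Mikami et al. (2021) and Barnett (2024) fitted (1). Fukuchi et al. (2026) gave upper bounds that improve with the scale of pre-training, under an assumption on the pre-trained model.

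**Theory of transfer learning.** Bounds for shared representations are additive in $n$ and $s$ (Tripuraneni et al., 2020). Under covariate shift with a common regression function, rates involving both sizes occur in a window of $(n,s)$ (Zamolodtchikov, 2026; Shabanzadeh et al., 2026). There the benefit of a fixed source sample disappears as $s$ grows. Lauditi et al. (2025) studied transfer through a learned kernel, with explicit solutions for linear networks. To our knowledge, no earlier result gives (1) from both sides, with a task-dependent gap, for a nonlinear network.

**Learning curves of ReLU kernels.** The closest work to Theorem 1 is Velikanov and Yarotsky (2021). They derived the leading coefficient of the population loss as a function of training time from the diagonal singularity of the tangent kernel, for discontinuous and Gaussian targets, and they also considered mean-field networks. Our bias term is the ridge analogue of their formula. We prove it for finite noisy samples, with convergence of derivatives in the backbone, which is what allows the dependence on $n$ to be extracted. Paccolat et al. (2021) argued that feature learning compresses irrelevant directions by $\sqrt n$ and thereby improves kernel learning curves. Theorem 4 rests on this mechanism.

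**Borrowed tools.** We use the Gibbs form of mean-field minimizers (Mei et al., 2018; Nitanda et al., 2022), studied for ReLU by Shevchenko et al. (2022). We also use the linearization of ReLU training on odd data (Hajjar and Chizat, 2022) and a covariance identity for wide linear networks (Tu et al., 2024). Our edge measure is a rescaled microlocal defect measure (Gérard, 1991). Formula (4) has the form of Bennett's integral in quantization (Gray and Neuhoff, 1998).

## 3 Scaling Laws from the Geometry of Neurons

### 3.1 Setting

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge3$, of dimension $p=d-1$. Densities and integrals $dx,dw$ refer to the uniform probability measure. Let $\sigma$ be the ReLU.

**Real task.** The input has a smooth, positive, even density $q$. The label is $\varphi(x)$ plus independent centered noise with variance $\nu^2$ and finite fourth moment. We take $\varphi$ even, since the odd part of a bias-free two-layer ReLU network is linear.

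The target has a *roughness* $r\in(0,d/2)$ and an *edge measure* $\mu$. Informally, its energy above frequency $N$ is of order $N^{-2r}$, and $\mu(dx,dw)$ records the position $x$ and direction $w\perp x$ of that energy. We call $w$ a *normal*. Appendix A.1 gives the definition, and Appendix A.8 verifies two examples.

- A discontinuous piecewise smooth function has $r=1/2$. Its edge measure is proportional to surface measure on the discontinuity set, weighted by the squared jump, with $w$ the unit normal.
- An anisotropic Gaussian field of Matérn type can have any $r\in(0,d/2)$ and any smooth positive $\mu$.

Throughout, $\beta=2r/(2r+p)$. Class boundaries give $\beta=1/d$.

**Backbone.** A backbone is a law of first-layer weights $b\in\mathbb R^d$. Give $b$ a random sign, let $m$ be the density of $w=b/|b|$, and put $m_1(w)=m(w)\,\mathbb E[1+|b|^2\mid w]$. The backbone is *regular* if both entries of $\mathbf m=(m,m_1)$ are continuous and positive. Random initialization has $m\equiv1$.

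**Fine-tuning.** As in the experiments of Mikami et al., a new head is attached and all weights are trained. The network is

$$
g_\Theta(x)=M^{-1/2}\sum_{j=1}^M a_j\,[\sigma(b_j\cdot x)+\sigma(-b_j\cdot x)],
$$

where each weight drawn from the backbone is used twice, with $a_j=\pm1$. The objective is

$$
\frac1s\sum_{i=1}^s(y_i-g_\Theta(x_i))^2+u\|\Theta-\Theta^{(0)}\|^2,\qquad u=\lambda s^{-d/(2r+p)}.
$$

We work directly in the infinite-width model (Jacot et al., 2018). Thus the fine-tuned predictor $\hat g$ is ridge regression with penalty $u$ and kernel

$$
K(x,x')=\mathbb E_b\big[\,|b\cdot x||b\cdot x'|+(x\cdot x')\operatorname{sgn}(b\cdot x)\operatorname{sgn}(b\cdot x')\big]. \tag{2}
$$

Its error is $\mathcal E_s(\mathbf m,\lambda)=\mathbb E\|\hat g-\varphi\|^2_{L^2(q)}$.

**Pre-training.** We use the mean-field network $f_\rho(x)=\int a\,\sigma(b\cdot x)\,d\rho(a,b)$ with $k$ outputs, initialized at $\rho_0=N(0,\epsilon^2I_{k+d})$. The simulator is a distribution $P$ on $\mathbb S\times\mathbb R^k$, and $P_n$ is the empirical measure of $n$ samples. We write $L(n,s)$ for the mean of $\mathcal E_s$ over these samples, conditional on a concentration event $E_n$. The event is specified in the proofs and has probability at least $1-e^{-cn}$ for $n\ge n_0$.

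### 3.2 A backbone multiplies the real data

**Theorem 1.** *For every regular backbone and $\lambda>0$, $s^\beta\mathcal E_s(\mathbf m,\lambda)$ converges as $s\to\infty$ to*

$$
G_\lambda(m)=c_1\lambda^{2r/d}\!\int \frac{q(x)\,d\mu(x,w)}{(q(x)m(w))^{2r/d}}
+c_2\nu^2\lambda^{-p/d}\operatorname*{Avg}_{x\perp w}\,(q(x)m(w))^{p/d}. \tag{3}
$$

*The average is over uniform orthonormal pairs. The constants depend only on $d,r$ and are given in (10). Convergence is uniform on compact sets of $(\mathbf m,\lambda)$, in the supremum norm.*

For a density $m$, put $\omega_m=m^{p/d}/\int m^{p/d}$.

**Corollary 2.** *(a) If $q\equiv1$ and $\nu>0$, then for a constant $c_3=c_3(d,r)$,*

$$
\min_\lambda G_\lambda(m)=c_3\nu^{2\beta}\Big(\int\omega_m(w)^{-2r/p}\,d\mu\Big)^{1-\beta}. \tag{4}
$$

*(b) Suppose also that the $w$-marginal of $\mu$ has a continuous positive density $\mu'$. Let $\omega_*\propto(\mu')^{1-\beta}$ be a probability density and $G_*=c_3\nu^{2\beta}\int(\mu')^{1-\beta}$. With the best $\lambda$,*

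$$
\mathcal E_s\sim G_*\,\big(s\,e^{-\mathcal D(\omega_*\|\omega_m)}\big)^{-\beta}, \tag{5}
$$

*where $\mathcal D$ is the Rényi divergence of order $1/(1-\beta)$.*

*(c) For any $q$ and $\nu$, starting fine-tuning from a fixed function in the RKHS of $K$, instead of zero, leaves (3) unchanged.*

By (5), pre-training multiplies the real data by $\exp\{\mathcal D(\omega_*\|1)-\mathcal D(\omega_*\|\omega_m)\}$. By (c), pre-training that only supplies an initial function for a fixed kernel cannot produce (1) for these targets.

### 3.3 The law holds for arbitrary simulators

Consider pre-training to the equilibrium of noisy gradient descent with weight decay at temperature $\tau>0$. This is the minimizer of

$$
F(\rho)=\tfrac12P_n|y-f_\rho(x)|^2+\tau\,\mathrm{KL}(\rho\|\rho_0).
$$

**Theorem 3.** *Let $P$ have bounded labels and a bounded input density, and fix $\epsilon,\tau,\lambda>0$.*

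*(a) On $E_n$, the minimizer exists, is unique, and gives a regular backbone. For all $n\ge n_0$ and $s\ge1$,*

$$
L(n,s)=\big(C_s+D_s\,n^{-1}+O(n^{-3/2})\big)\,s^{-\beta}, \tag{6}
$$

*with a remainder uniform in $s$. The coefficients converge, $C_s\to C$ and $D_s\to D$. The gap is $C=G_\lambda(m_\infty)>0$, where $m_\infty$ is the even part of the density proportional to*

$$
(1-|\eta(w)|^2)^{-d/2},\qquad \eta(w)=\frac{\epsilon^2}{\tau}P\big[(y-f_{\rho_\infty}(x))\,\sigma(w\cdot x)\big],
$$

*and $\rho_\infty$ minimizes $F$ with $P$ in place of $P_n$.*

*(b) In the setting of Corollary 2(b), let $\mu'$ be smooth. There are a value of $\lambda$ and a simulator, depending on the target only through $r$ and $\mu'$, for which $C=G_*$ and $D>0$.*

No regular backbone has a constant below $G_*$, so the simulator in (b) is optimal. For other simulators we make no claim about the sign of $D$.

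### 3.4 The gap is a distance between tasks

Theorem 3 describes the final approach to the plateau. We now describe the whole descent, for plain gradient flow.

Let $2\le k<d$. Assume that the labels are bounded, $P[xx^\top]\succ0$, and $\operatorname{Cov}(y\mid x)\succeq cI$ for some $c>0$. Assume that the least-squares matrix $P[yx^\top]P[xx^\top]^{-1}$ has rank $k$, and call its row space $U$. Noisy multi-label classification by $k$ independent half-spaces with uniform inputs is an example. Define

$$
\Delta=\Big(\int\operatorname{dist}(w,U)^{2r}\,d\bar\mu\Big)^{1/(2r)},
$$

where $\bar\mu$ is $\mu$ normalized to mass one.

Augment each sample $(x,y)$ by $(-x,-y)$, initialize the neurons in pairs $\pm(a,b)$, and set $\sigma'(0)=1/2$. Run gradient flow on the squared loss to convergence. The updates preserve the pairing, and we take the flow with this symmetry.

**Theorem 4.** *For every compact set of hyperparameters $(\epsilon,\lambda)\in(0,1]\times(0,\infty)$ there is $s_0$ such that, on this set and for all $n\ge n_0$ and $s\ge s_0$,*

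$$
L(n,s)\asymp\Big[\lambda^{2r/d}\epsilon^{-2rk/d}\big(\epsilon^{2r}+\Delta^{2r}+n^{-r}\big)+\nu^2\lambda^{-p/d}\epsilon^{(d-k)/d}\Big]s^{-\beta}. \tag{7}
$$

*If $\nu,\Delta>0$, the bracket is minimized up to a constant by $\epsilon=\max(\Delta,n^{-1/2})$ and $\lambda=\epsilon^{(d-k)(1-2r)/(2r+p)}$. With this choice there is $s_0$ such that, for all $n\ge n_0$ and $s\ge s_0$,*

$$
\boxed{\,L(n,s)\asymp(\gamma+n^{-\alpha})\,s^{-\beta},\qquad \alpha=\frac{(d-k)\beta}{2},\qquad\gamma=\Delta^{2\alpha}.\,} \tag{8}
$$

*The implied constants and $n_0$ depend only on $d,r,q,\nu,P$ and the mass of $\mu$. In particular, they do not depend on $\Delta$. The threshold $s_0$ may depend on the target, but not on $n$.*

Thus (8) covers both $n\to\infty$ at fixed $s$ and $s\to\infty$ at fixed $n$. Without any tuning, (7) already has the form (1), with $\alpha=r$.

To test optimality, let $W$ be a $k\times d$ matrix with orthonormal rows. Let $P_W$ have uniform inputs and conditionally independent $\pm1$ labels with mean vector $Wx/2$. These simulators satisfy Theorem 4 with common constants.

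**Theorem 5.** *Let $q\equiv1$ and $\nu>0$. Fix a target whose normals lie in a $k$-dimensional subspace, such as $\operatorname{sgn}(x_1x_2)$. There is $c>0$ with the following property. For every $\Delta\in[0,1]$, every $n$, and every algorithm that maps $n$ samples to a regular backbone, there are $W$ and a rotation of the target such that*

- *all normals lie within $\Delta$ of the row space of $W$, and*
- *under $P_W$, with probability at least $1/2$, $\ \min_\lambda G_\lambda(m)\ge c\,(\Delta^{2\alpha}+n^{-\alpha})$, with $\alpha$ as in (8).*

### 3.5 Insights for practice

**When to stop.** In (8), synthetic data beyond $n\asymp\Delta^{-2}$ gains only a constant factor.

**Complexity of the simulator.** Mikami et al. found that richer synthetic scenes lower $\alpha$ and usually, though not always, lower the gap. Formula (8) behaves in the same way. Raising $k$ always lowers $\alpha$. It lowers $\gamma=\Delta^{(d-k)\beta}$ when the new directions reduce $\Delta$ enough, and raises it when they leave $\Delta\in(0,1)$ unchanged.

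**Too much feature learning.** Minimizing the bracket in (7) over $\lambda$ alone gives order $[(\epsilon+\Delta+n^{-1/2})^{p}\epsilon^{1-k}]^\beta$. This diverges as $\epsilon\to0$, so an overly concentrated backbone is worse than a random one.

## 4 Conclusion and Discussion

In this model, the product law arises because pre-training changes the tangent kernel by the same directional factor at all high frequencies. The gap measures the mismatch between that factor and the edges of the real task. An optimal simulator need not reproduce the real labels, only the right directional statistics.

### 4.1 Limitations

- The networks have two layers and infinite width. Fine-tuning is in the kernel regime, and Theorem 5 concerns this fine-tuning rule only.
- The targets lie outside the RKHS. The smoother targets in the theorem of Mikami et al. are not covered.
- The dimension is fixed, and we give no explicit value of $s_0$.
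- Theorem 3 concerns the equilibrium and not the time needed to reach it.
- In Theorem 4, symmetry makes the pre-trained function linear, although the backbone and the real task are nonlinear.

## Appendix A: Details of the Analysis

### A.1 Assumptions and standard facts

Even functions are functions on the closed manifold $X=\mathbb S/\{\pm1\}$. Its unit covectors are the orthonormal pairs $(x,w)$, up to a common sign. Fix a quantization $\operatorname{Op}$ on $X$ under which functions of $x$ act by multiplication, and put $\operatorname{Op}_h(a)=\operatorname{Op}(a(x,h\xi))$. Write $\varphi=\varphi_{\le N}+\varphi_{>N}$ for the splitting by degree of spherical harmonics.

The target may be random, independently of the inputs, the noise and the synthetic data. In that case, norms in this subsection and in Step 1 below are root mean squares over $\varphi$. We assume the following.

**(A1)** $\mathbb E\int\varphi^4<\infty$ and $\|\varphi_{>N}\|\lesssim N^{-r}$, where $0<r<d/2$.

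**(A2)** There is a finite nonzero measure $\mu$ on orthonormal pairs, invariant under both sign changes, such that for all $a\in C_c^\infty(T^*X\setminus0)$,

$$
\lim_{h\to0}h^{-2r}\|\operatorname{Op}_h(a)\varphi\|^2=\int\!\!\int_0^\infty|a(x,tw)|^2\,2r\,t^{-2r-1}\,dt\,d\mu(x,w).
$$

Dyadic summation in (A1) gives $\|\varphi\|_{H^{r-1/2}}<\infty$ and

$$
\|\varphi_{\le N}\|_{H^j}\lesssim N^{j-r}\qquad(j>r). \tag{9}
$$

We use five standard facts. For (F1)–(F3), see Shubin (2001) and Seeley (1969).

**(F1)** If $a$ ranges over a bounded subset of the symbol class $S^i_{1,0}$, then $\operatorname{Op}(a):H^{t+i}\to H^t$ is uniformly bounded. If $T$ is a classical pseudodifferential operator of order $j$ with principal symbol $\mathsf t$, smoothed near $\xi=0$, then $T\operatorname{Op}(a)-\operatorname{Op}(\mathsf ta):H^{t+i+j-1}\to H^t$ is uniformly bounded. Changing the quantization also produces an error of one order lower.

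**(F2)** A kernel that is smooth off the diagonal, and smooth in polar coordinates around it, defines a classical operator. The principal symbol is the Fourier transform of its first nonpolynomial homogeneous term.

**(F3)** A positive, injective, elliptic classical operator of order $-d$ is an isomorphism $L^2\to H^d$, and its square root is an isomorphism $L^2\to H^{d/2}$. Its number of eigenvalues above $u$ is asymptotic to $(2\pi)^{-p}\operatorname{vol}\{\mathsf t>u\}$ as $u\to0$.

**(F4)** The cosine transform $Af(w)=\int|w\cdot x|f(x)\,dx$ is injective on even integrable functions and bijective on smooth even functions (Schneider, 2014, §3.5).

**(F5)** Let $Y_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le B$ and $\sum\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+B$,

$$
\Pr\Big(\Big\|\sum Y_i\Big\|>t\Big)\lesssim\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big)
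$$

(Minsker, 2017).

Let $|\mathbb S^j|$ be the area of the unit $j$-sphere and $\mathcal I(t)=\Gamma(1+t)\Gamma(2-t)$. The constants of Theorem 1 are

$$
\kappa=\frac{8(2\pi)^p}{\pi|\mathbb S^p|^2},\qquad
c_1=\kappa^{-2r/d}\,\mathcal I(2r/d),\qquad
c_2=\frac{|\mathbb S^p||\mathbb S^{p-1}|}{2p(2\pi)^p}\,\kappa^{p/d}\,\mathcal I(p/d). \tag{10}
$$

### A.2 The tangent kernel of a backbone

The kernel (2) equals $\langle\Phi_x,\Phi_{x'}\rangle$ in $L^2(dw;\mathbb R^{1+d})$, where

$$
\Phi_x(w)=\Big(m_1(w)^{1/2}|w\cdot x|,\ \ m(w)^{1/2}\operatorname{sgn}(w\cdot x)\,\big(x-(w\cdot x)w\big)\Big).
$$

This defines $K$, and hence $\mathcal E_s$, for any pair $\mathbf m$ of positive continuous even functions, normalized or not. Note that $\mathcal E_s(\mathbf m,\lambda)=\mathcal E_s(\mathbf m/\lambda,1)$ and $G_\lambda(m)=G_1(m/\lambda)$.

**Lemma 6.** *If $\mathbf m$ is smooth, the integral operator $K$ on $L^2(X)$ is positive, injective and classical, with principal symbol $\kappa\,m(\xi/|\xi|)\,|\xi|^{-d}$.*

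*Proof.* Since $\langle f,Kf\rangle\ge\int m_1(Af)^2$, positivity and injectivity follow from (F4).

Put $Q(w)=m(w)\,x\cdot x'+(m_1-m)(w)\,(w\cdot x)(w\cdot x')$. Then $K(x,x')$ is $\int Q\,dw$ minus twice the integral of $Q$ over those $w$ for which $w^\perp$ separates $x$ from $x'$. Write $x_t=x\cos t+v\sin t$ for a unit vector $v\perp x$, with $x'=x_\vartheta$ and $0\le\vartheta<\pi$. By the area formula,

$$
K(x,x')=\int Q\,dw-\frac2{|\mathbb S^p|}\int_0^\vartheta\!\int_{w\perp x_t}|w\cdot\dot x_t|\,Q(w)\,d\mathcal H^{p-1}(w)\,dt.
$$

The first term is bilinear in $(x,x')$. In a smooth orthonormal frame beginning with $x_t,\dot x_t$, the factor $|w\cdot\dot x_t|$ does not depend on the parameters. So the second term is smooth in $(x,v,\vartheta)$, and (F2) applies on $X$.

Put $z=\vartheta v$ and use $|a|=\frac2\pi\int_0^\infty(1-\cos ta)\,t^{-2}dt$. The first nonpolynomial term is

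$$
-\frac2{|\mathbb S^p|}\int_{w\perp x}|w\cdot z|\,m(w)\,d\mathcal H^{p-1}
=\frac4{\pi|\mathbb S^p|}\int_{x^\perp}(\cos\xi\cdot z-1)\,\frac{m(\xi/|\xi|)}{|\xi|^{d}}\,d\xi.
$$

The Fourier transform contributes a factor $(2\pi)^p$, and normalizing the volume of $X$ contributes $2/|\mathbb S^p|$. This gives $\kappa$. ∎

By (F3), the RKHS of $K$ is $H^{d/2}(X)$, with an equivalent norm.

### A.3 Proof of Theorem 1

In Steps 1–3, $\mathbf m$ is smooth. Put $h=s^{-1/(2r+p)}$, so that $u=\lambda h^d$ and $s^{-\beta}=h^{2r}=h^{-p}/s$. The operator $T=q^{1/2}Kq^{1/2}$ has principal symbol $\mathsf t=\kappa qm|\xi|^{-d}$. Write $\|\cdot\|_q$ for the norm of $L^2(q)$.

**Step 1: bias.** Let $g_u$ be the population ridge solution and $\mathcal R=(1+T/u)^{-1}$. Then $\|g_u-\varphi\|_q=\|\mathcal Rq^{1/2}\varphi\|$. We have $\|\mathcal R\|\le1$, and $\|\mathcal Rf\|\lesssim h^d\|f\|_{H^d}$ by (F3).

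Take a smooth nonincreasing $\psi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $R>2$, put $\chi(t)=\psi(t/R)-\psi(Rt)$. Split $q^{1/2}\varphi=f_{\rm lo}+f_{\rm mid}+f_{\rm hi}$ by applying to $\varphi$ the operators with symbols

$$
q^{1/2}\psi(Rh|\xi|),\qquad q^{1/2}\chi(h|\xi|),\qquad q^{1/2}\big(1-\psi(h|\xi|/R)\big).
$$

For $Rh\le1$, these are bounded in $S^0$ uniformly in $R$ and $h$.

With $N=1/(Rh)$, the first symbol times $N^{-d}$ is bounded in $S^{-d}$. By (F1) and (9),

$$
\|f_{\rm lo}\|_{H^d}\lesssim\|\varphi_{\le N}\|_{H^d}+N^d\|\varphi_{>N}\|\lesssim N^{d-r}.
$$

With $N=R/h$, the third symbol times $N^d$ is bounded in $S^d$, so

$$
\|f_{\rm hi}\|\lesssim N^{-d}\|\varphi_{\le N}\|_{H^d}+\|\varphi_{>N}\|\lesssim N^{-r}.
$$

Hence $\|\mathcal R(f_{\rm lo}+f_{\rm hi})\|\lesssim h^r(R^{r-d}+R^{-r})$.

Now fix $R$ and let $a=q^{1/2}\chi(|\xi|)/(1+\mathsf t/\lambda)$. For every real $j$, the symbols $h^{-j}a(x,h\xi)$ are bounded in $S^j$. Also $\mathsf t(x,\xi)/u=\mathsf t(x,h\xi)/\lambda$. Taking $j=d+r+1/2$, (F1) gives

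$$
\|(1+T/u)\operatorname{Op}_h(a)\varphi-f_{\rm mid}\|\lesssim_R h^{r+1/2}\|\varphi\|_{H^{r-1/2}}.
$$

So $\mathcal Rf_{\rm mid}=\operatorname{Op}_h(a)\varphi+o(h^r)$. Apply (A2), then let $R\to\infty$:

$$
h^{-2r}\|g_u-\varphi\|_q^2\to\int\!\!\int_0^\infty\frac{q\cdot2r\,t^{-2r-1}}{(1+\kappa qm\,t^{-d}/\lambda)^2}\,dt\,d\mu
=c_1\lambda^{2r/d}\int q\,(qm)^{-2r/d}d\mu. \tag{11}
$$

The last equality uses $\int_0^\infty(1+y)^{-2}\,d(y^t)=\mathcal I(t)$.

**Step 2: variance.** By (F3), the number of eigenvalues of $T$ above $u$ is asymptotic to $c_2\,\mathcal I(p/d)^{-1}u^{-p/d}\operatorname{Avg}(qm)^{p/d}$. It is also $O(u^{-p/d})$ for all $u>0$. Integrate the count at level $uy$ against $2y(1+y)^{-3}dy$. Dominated convergence gives

$$
h^p\operatorname{tr}\,T^2(T+u)^{-2}\to c_2\lambda^{-p/d}\operatorname{Avg}(qm)^{p/d}. \tag{12}
$$

**Step 3: random inputs.** Write $g_\theta(x)=\langle\theta,\Phi_x\rangle$. Let $\Sigma=\mathbb E\,\Phi_x\otimes\Phi_x$, with empirical version $\hat\Sigma$, and put $\Sigma_u=\Sigma+u$. The operators $\Sigma$ and $T$ have the same nonzero eigenvalues.

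Cauchy–Schwarz in spherical harmonics gives

$$
\|g\|_\infty^2\lesssim\sum_{j\ge1}\frac{j^{p-1}}{1+uj^d}\,\big(\|g\|^2+u\|g\|^2_{H^{d/2}}\big).
$$

The sum is $O(u^{-p/d})$, and $\|g_\theta\|_{H^{d/2}}\lesssim\|\theta\|$. Therefore

$$
\ell:=\sup_x\|\Sigma_u^{-1/2}\Phi_x\|^2\lesssim h^{-p}=s^{1-\beta}.
$$

Let $\Xi=\Sigma_u^{-1/2}(\hat\Sigma-\Sigma)\Sigma_u^{-1/2}$. Apply (F5) with $B=\ell/s$ and $V=(\ell/s)\Sigma\Sigma_u^{-1}$. It shows that $\|\Xi\|\le s^{-\beta/4}$ outside an event of probability $O(s\exp(-cs^{\beta/2}))$. On every sample, $\|(I+\Xi)^{-1}\|\le1+\|\Sigma\|/u$.

Let $\hat\theta$ and $\theta_u$ be the empirical and population ridge parameters. Their normal equations give

$$
\Sigma_u^{1/2}(\hat\theta-\theta_u)=(I+\Xi)^{-1}\zeta,\qquad
\zeta=\frac1s\sum_i\Sigma_u^{-1/2}\big[(y_i-g_u(x_i))\Phi_{x_i}-u\theta_u\big]. \tag{13}
$$

Given $\varphi$, the summands are independent and centered, so $\mathbb E\|\zeta\|^2\lesssim\ell/s\lesssim s^{-\beta}$. Since $u\|\theta_u\|^2\le\|\varphi\|_q^2$ and the labels have fourth moments, $\mathbb E\|\zeta\|^4$ is at most polynomial in $s$. By Cauchy–Schwarz, the exceptional event thus contributes less than any power of $1/s$, here and in Step 4.

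It follows that replacing $(I+\Xi)^{-1}$ by $I$ in (13) changes the predictor by $o(s^{-\beta})$ in mean square. After this replacement, its expected error is

$$
\big(1+O(\ell/s)\big)\,\mathbb E\|g_u-\varphi\|_q^2+\frac{\nu^2}{s}\operatorname{tr}\,T^2(T+u)^{-2}.
$$

With (11) and (12), this proves (3) for smooth $\mathbf m$.

We also record that $u\,\mathbb E\|\theta_u\|^2\lesssim s^{-\beta}$. To see this, compare the population objective at $g_u$ with its value at $\varphi_{\le1/h}$, using (9) and $r<d/2$.

**Step 4: dependence on the backbone.** Keep a smooth reference pair $\mathbf m^0$ and the notation of Step 3. Let $\mathbf m$ be a *complex* continuous even pair with $\|\mathbf m/\mathbf m^0-1\|_\infty<1/3$. Let $\mathcal M$ multiply the two components of feature space by $m_1/m_1^0$ and $m/m^0$. Put $E=\mathcal M^{-1}-I$, so that $\|E\|\le1/2$. Define

$$
\hat\theta_{\mathbf m}=(\hat\Sigma+u+uE)^{-1}\frac1s\sum_iy_i\Phi_{x_i},\qquad
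R_s(\mathbf m)=s^\beta\,\mathbb E\int(g_{\hat\theta_{\mathbf m}}-\varphi)^2q\,dx,
$$

with no complex conjugation. For real $\mathbf m$, this is ridge regression with kernel $\langle\Phi_x,\mathcal M\Phi_{x'}\rangle$. Thus $R_s(\mathbf m)=s^\beta\mathcal E_s(\mathbf m,\lambda)$.

The operator $B=u^{1/2}(\hat\Sigma+u)^{-1/2}$ is a contraction, and

$$
(\hat\Sigma+u)^{1/2}(\hat\theta_{\mathbf m}-\hat\theta)=-(I+BEB)^{-1}BE\,u^{1/2}\hat\theta.
$$

The right side has norm at most $u^{1/2}\|\hat\theta\|$. With (13), this gives

$$
\|g_{\hat\theta_{\mathbf m}}-g_{\hat\theta}\|_q^2\le\|(I+\Xi)^{-1}\|\,\big(u^{1/2}\|\theta_u\|+\|(I+\Xi)^{-1}\zeta\|\big)^2.
$$

This bound does not depend on $\mathbf m$, and its expectation is $O(s^{-\beta})$. So the functions $R_s$ are holomorphic on the ball and bounded there uniformly in $s$. By Cauchy's estimates, their derivatives of each order are bounded on the ball of half the radius, uniformly in $s$.

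Every positive continuous pair lies inside such a smaller ball, and smooth pairs are dense. Equicontinuity extends (3) to all regular backbones, uniformly on compact sets. The scaling identity in A.2 gives uniformity in $\lambda$. ∎

Difference quotients and the derivative bounds give one further conclusion.

**Lemma 7.** *Near each regular backbone, the derivatives of $R_s$ up to order three are bounded uniformly in $s$. Its first and second derivatives in fixed directions converge to those of $G_\lambda$.*

### A.4 Proof of Corollary 2

For $A_1,A_2>0$,

$$
\min_\lambda\big(A_1\lambda^{2r/d}+A_2\lambda^{-p/d}\big)=\frac{A_1^{1-\beta}A_2^\beta}{\beta^\beta(1-\beta)^{1-\beta}}. \tag{14}
$$

Let $V=\int m^{p/d}$. Then $\int m^{-2r/d}d\mu=V^{-2r/p}\int\omega_m^{-2r/p}d\mu$. The powers of $V$ in (14) cancel because $(2r/p)(1-\beta)=\beta$. This proves (a).

For (b), put $\varrho=1/(1-\beta)=1+2r/p$ and $Z=\int(\mu')^{1-\beta}$. Then

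$$
\int\omega_m^{-2r/p}\mu'=Z^\varrho\int\omega_*^\varrho\,\omega_m^{1-\varrho}=Z^\varrho e^{(\varrho-1)\mathcal D(\omega_*\|\omega_m)}.
$$

Raising this to the power $1-\beta$ gives (5).

For (c), an initial function $g_0\in H^{d/2}$ replaces the target by $\varphi-g_0$. The function $g_0$ is bounded, its tail is $O(N^{-d/2})$, and $\|\operatorname{Op}_h(a)g_0\|=O(h^{d/2})=o(h^r)$. So $\varphi-g_0$ satisfies (A1) and (A2) with the same $r$ and $\mu$. ∎

### A.5 Proof of Theorem 3

**Step 1: the fixed-point equation.** Let $\mathcal U$ be the open unit ball of $C(\mathbb S;\mathbb R^k)$. For $\eta\in\mathcal U$, define

$$
\frac{d\rho_\eta}{d\rho_0}=\exp\big(\epsilon^{-2}|b|\,a\cdot\eta(w)-\Lambda(\eta)\big),\qquad
\Lambda(\eta)=\log\int(1-|\eta|^2)^{-d/2}dw\ge0.
$$

Gaussian integration over $a$ and then $|b|$ shows that $\rho_\eta$ is a probability measure. Its angular density is $m_\eta\propto(1-|\eta|^2)^{-d/2}$, and $\mathbb E[|b|^2\mid w]=d\epsilon^2/(1-|\eta|^2)$. It therefore gives a regular backbone that depends smoothly on $\eta$.

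The function $\Lambda$ is convex, being a log-Laplace transform. Its $L^2$ gradient is the smooth map $\nabla\Lambda(\eta)=d\,m_\eta\,\eta/(1-|\eta|^2)$, and

$$
f_{\rho_\eta}(x)=\epsilon^2\int\sigma(w\cdot x)\,\nabla\Lambda(\eta)(w)\,dw.
$$

For a data distribution $P$, population or empirical, let $Z=(v,\mathcal C)$, where

$$
v(w)=P[y\,\sigma(w\cdot x)],\qquad \mathcal C(w,w')=P[\sigma(w\cdot x)\sigma(w'\cdot x)].
$$

Give such pairs the supremum norm, and regard $\mathcal C$ as an integral operator. Consider the equation

$$
\tau\epsilon^{-2}\eta+\epsilon^2\,\mathcal C\,\nabla\Lambda(\eta)=v. \tag{15}
$$

With $e=y-f_{\rho_\eta}(x)$, it reads $\tau\epsilon^{-2}\eta(w)=P[e\,\sigma(w\cdot x)]$. If it holds, then for every $\rho$ with $F(\rho)<\infty$,

$$
\tau\,\mathrm{KL}(\rho\|\rho_0)=\tau\,\mathrm{KL}(\rho\|\rho_\eta)+P[e\cdot f_\rho]-\tau\Lambda(\eta). \tag{16}
$$

Hence $F(\rho)-F(\rho_\eta)=\frac12P|f_\rho-f_{\rho_\eta}|^2+\tau\,\mathrm{KL}(\rho\|\rho_\eta)$, and $\rho_\eta$ is the unique minimizer.

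The derivative of (15) in $\eta$ is $\tau\epsilon^{-2}I+\epsilon^2\mathcal CH$, with $H=\nabla^2\Lambda(\eta)$. Both $\mathcal C$ and $H$ are positive semidefinite in $L^2$. If $z$ is in the kernel of the derivative, pairing with $Hz$ gives $\langle Hz,z\rangle=0$. Thus $Hz=0$, and then $z=0$. Since $\mathcal C$ is compact on continuous functions, the derivative is invertible. The implicit function theorem therefore applies at every solution in $\mathcal U$.

**Step 2: the population equation has a solution.** Replace $y$ by $ty$, for $t\in[0,1]$. The set of $t$ for which (15) has a solution in $\mathcal U$ contains $0$, and it is open by Step 1. We show that it is closed.

Taking $\rho=\rho_\eta$ in (16) gives

$$
\tau\,\mathrm{KL}(\rho_\eta\|\rho_0)+\tau\Lambda(\eta)=P[(ty-f_{\rho_\eta})\cdot f_{\rho_\eta}]\le\tfrac14P|y|^2.
$$

Bounded relative entropy to a Gaussian bounds the second moment, so the residuals $e$ are uniformly bounded. The gradient of $P[e\,\sigma(w\cdot x)]$ is $P[e\,x^\top1_{w\cdot x>0}]$. It is uniformly Lipschitz on $\mathbb S$, because the input density is bounded. The solutions are therefore bounded in $C^{1,1}$.

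Any sequence of solutions thus has a uniform subsequential limit $\eta\in C^{1,1}$ with $|\eta|\le1$. By Fatou's lemma, $\int(1-|\eta|^2)^{-d/2}<\infty$. If $|\eta(w_0)|=1$, then $1-|\eta(w)|^2\lesssim|w-w_0|^2$, and the integral diverges because $d>p$. So $\eta\in\mathcal U$, and it solves the limiting equation. Hence a solution exists at $t=1$.

**Step 3: expansion in $n$.** The empirical pair $Z_n$ is an average of i.i.d. uniformly bounded and uniformly Lipschitz functions $Z^{(i)}$ on a fixed finite-dimensional compact set. Dudley's entropy bound and McDiarmid's inequality give

$$
\Pr\big(\sqrt n\,\|Z_n-Z\|>c'+t\big)\le e^{-ct^2}.
$$

By Step 1, the backbone is a smooth function $\mathbf m(\cdot)$ on a small ball around $Z$. Let $E_n$ be the event that $Z_n$ lies in this ball. By Lemma 7, the ball can be chosen so that $\Psi_s=R_s\circ\mathbf m$ has three derivatives bounded on it, uniformly in $s$.

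Expand $\Psi_s(Z_n)$ to second order. The linear term has mean zero, the remainder has mean $O(n^{-3/2})$, and conditioning on $E_n$ causes exponentially small changes. This gives (6), with

$$
C_s=\Psi_s(Z),\qquad D_s=\tfrac12\,\mathbb E\,\Psi_s''(Z)[Z^{(1)}-Z,\,Z^{(1)}-Z].
$$

By Lemma 7 and dominated convergence, these tend to the same expressions with $G_\lambda$ in place of $R_s$. This proves (a).

**Step 4: an optimal simulator.** Let $m_*\propto\omega_*^{d/p}$ be a probability density, and let $\lambda$ minimize $G_\lambda(m_*)$. Take $k=1$ and

$$
\eta=(1-c\,m_*^{-2/d})^{1/2},
$$

with $c>0$ so small that $0<\eta<1$. Then $m_\eta=m_*$. By (F4), there is a smooth even $e\not\equiv0$ with $\frac12Ae=\tau\epsilon^{-2}\eta$.

Let the simulator have uniform inputs and labels $y=f_{\rho_\eta}(x)+e(x)$. Since $e$ is even, $P[e\,\sigma(w\cdot x)]=\frac12Ae(w)$, so (15) holds. Thus $m_\infty=m_*$ and $C=G_*$.

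By (5) and scaling, $m_*$ minimizes $G_\lambda$ over all positive continuous even functions. The integrand of $G_\lambda$ has a positive second derivative in $\log m(w)$. So the first derivative of $G_\lambda$ vanishes at $m_*$, and its second derivative there is positive definite. Consequently

$$
D=\tfrac12\,\mathbb E\,G_\lambda''(m_*)[\dot m,\dot m],
$$

where the dot denotes the derivative in direction $Z^{(1)}-Z$.

Differentiating (15) shows that $\tau\epsilon^{-2}\dot\eta(w)$ equals $e(x_1)\sigma(w\cdot x_1)$ plus a $C^1$ function. Hence $\dot m$ equals a smooth positive function times $e(x_1)|w\cdot x_1|$, plus a $C^1$ function. Whenever $e(x_1)\ne0$, it has a kink and so is nonzero. This has positive probability, and $D>0$ follows. ∎

### A.6 Proof of Theorem 4

**Step 1: the flow.** For a neuron law invariant under $(a,b)\mapsto-(a,b)$, we have $f_\rho(x)=\frac12Wx$ with $W=\mathbb E\,ab^\top$. The residual changes sign under the augmentation. Since $\sigma(t)-\sigma(-t)=t$ and $\sigma'(t)+\sigma'(-t)=1$, the flow is

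$$
\dot a=Eb,\qquad\dot b=E^\top a,\qquad E=-\nabla\mathcal L(W),\qquad\mathcal L(W)=\tfrac12P_n|y-\tfrac12Wx|^2.
$$

It is linear in $(a,b)$, so the law stays centered Gaussian. Write its covariance and the generator as

$$
\mathcal Q=\begin{pmatrix}S'&W\\W^\top&S\end{pmatrix},\qquad N=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},
$$

and let $J=\operatorname{diag}(I_k,-I_d)$. Then $\dot{\mathcal Q}=N\mathcal Q+\mathcal QN$ and $NJ+JN=0$. Both $\mathcal QJ\mathcal Q$ and $\epsilon^4J$ solve $\dot Y=NY+YN$ with the same initial value, so they coincide. In particular,

$$
S=(W^\top W+\epsilon^4I)^{1/2}.
$$

Moreover $\dot W=ES+S'E$, so $\dot{\mathcal L}\le-\epsilon^2\|E\|_F^2$. The loss bounds $E$, so the flow exists for all time.

Let $E_n$ be the event that $P_n[xx^\top]$ and $P_n[yx^\top]$ lie in small fixed neighborhoods of their means. On $E_n$, the loss is strongly convex. Hence $W\to2\hat W$, where $\hat W$ is the empirical least-squares matrix. Let $\hat U$ be its row space. The limiting $S$ has eigenvalues $\asymp1$ on $\hat U$, and equals $\epsilon^2I$ on $\hat U^\perp$.

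**Step 2: the constant of this backbone.** The law $N(0,S)$ has

$$
m(w)=(\det S)^{-1/2}|S^{-1/2}w|^{-d},\qquad m_1(w)=m(w)\big(1+d\,|S^{-1/2}w|^{-2}\big).
$$

Since $\det S\asymp\epsilon^{2(d-k)}$,

$$
m(w)^{-2r/d}\asymp\epsilon^{-2rk/d}\big(\epsilon^{2r}+\operatorname{dist}(w,\hat U)^{2r}\big). \tag{17}
$$

For uniform $z\in\mathbb S$, the vector $S^{1/2}z/|S^{1/2}z|$ has density $m$. Therefore

$$
\int m^{p/d}=\int m^{-1/d}\,m=(\det S)^{1/(2d)}\int|S^{1/2}z|^{-1}dz\asymp\epsilon^{(d-k)/d}. \tag{18}
$$

The last integral is bounded uniformly in $\epsilon$, because the inverse length of a $k$-dimensional projection of $z$ is integrable for $k\ge2$.

**Step 3: the error of the subspace.** We claim that, uniformly in $w\in\mathbb S$ and $n\ge n_0$,

$$
\mathbb E[\operatorname{dist}(w,\hat U)^{2r}\mid E_n]\asymp\operatorname{dist}(w,U)^{2r}+n^{-r}. \tag{19}
$$

Let $\Pi,\hat\Pi$ be the projections onto $U^\perp,\hat U^\perp$. On $E_n$, $\hat\Pi$ is a Lipschitz function of bounded sample means. This gives the upper bound.

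Let $W_*$ be the population least-squares matrix. By the central limit theorem, $\sqrt n(\hat W-W_*)$ converges in law to a Gaussian matrix $\mathcal G$. It is nondegenerate because $\operatorname{Cov}(y\mid x)\succeq cI$. By the delta method, $\sqrt n(\hat\Pi-\Pi)$ converges in law to a matrix $Y$ with

$$
Yw=-\Pi\,\mathcal G^\top(W_*W_*^\top)^{-1}W_*w\qquad(w\in U).
$$

For unit $w\in U$, this is a nondegenerate Gaussian vector in $U^\perp$.

Suppose that the ratio of the two sides of (19) tends to zero along some $n_j\to\infty$ and $w_j$. After passing to a subsequence, one of two cases holds.

- If $\sqrt{n_j}\,|\Pi w_j|\to\infty$, then $|\hat\Pi w_j|/|\Pi w_j|\to1$ in probability.
- Otherwise $\sqrt{n_j}\,\Pi w_j\to z$ and $w_j\to w\in U$. Then $\sqrt{n_j}\,\hat\Pi w_j$ converges in law to $z+Yw$, which is almost surely nonzero.

Both cases contradict Fatou's lemma. This proves (19).

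**Step 4: conclusion.** By (3) and (17)–(19), $\mathbb E[G_\lambda(m)\mid E_n]$ is comparable to the bracket in (7). On a compact set of hyperparameters, the backbones arising on $E_n$, for all $n$ together, lie in one compact set of regular backbones. Theorem 1 therefore supplies a single $s_0$ beyond which $s^\beta\mathcal E_s/G_\lambda\in[1/2,2]$. This proves (7).

Put $t=\max(\Delta,n^{-1/2})$. By (14), the minimum of the bracket over $\lambda$ is comparable to $[(\epsilon+t)^p\epsilon^{1-k}]^\beta$. This is at least $t^{(d-k)\beta}$. At the stated $\epsilon$ and $\lambda$, both terms of the bracket have exactly this order. For $\Delta>0$, these hyperparameters stay in a compact set as $n$ varies. This proves (8). ∎

### A.7 Proof of Theorem 5

Let $U_0$ be the subspace containing the normals, and let the rows of $W_0$ be an orthonormal basis of $U_0$. For $t\in(0,1]$, draw independent rotations $O_1,O_2$ as follows. The rotation $O_1$ is Haar on $SO(d)$, conditioned on $\|O_1-I\|\le t$. The rotation $O_2$ is Haar on $SO(U_0)$ and fixes $U_0^\perp$. Rotate the target by $O=O_1O_2$.

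For a unit vector $w'$, the point $O_1w'$ lies within $t$ of $w'$ and has density $O(t^{-p})$. Indeed, the conditioning ball has Haar measure $\asymp t^{\dim SO(d)}$, and it meets each coset of the stabilizer of $w'$ in measure $O(t^{\dim SO(d)-p})$. For unit $w\in U_0$, the point $O_2w$ falls within $t$ of any given point with probability $O(t^{k-1})$. So $Ow$ has density $O(t^{k-d})$.

Let $Y=\int\omega_m(Ow)\,d\bar\mu$. By (4) and Jensen's inequality, the rotated target satisfies $\min_\lambda G_\lambda(m)\gtrsim Y^{-\beta}$. If $m$ is independent of $O$, then $\mathbb EY\lesssim t^{k-d}$, because $\int\omega_m=1$. Markov's inequality then gives

$$
\min_\lambda G_\lambda(m)\gtrsim t^{(d-k)\beta}=t^{2\alpha}\quad\text{with probability at least }3/4. \tag{20}
$$

If $\Delta\ge n^{-1/2}$, take $t=\Delta$ and $W=W_0$. The rotated normals are within $\Delta$ of $U_0$, and the sample is independent of $O$. So (20) holds.

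Otherwise, take $t=c'n^{-1/2}$ and $W=W_0O_1^\top$, whose row space contains the rotated normals. The label means lie in $[-1/2,1/2]$, so $\mathrm{KL}(P_W^n\|P_{W_0}^n)\lesssim nt^2$. For small $c'$, Pinsker's inequality bounds the total variation distance by $1/4$. The event in (20) has probability at least $3/4$ under $P_{W_0}$, hence at least $1/2$ under $P_W$.

In either case, some fixed $(O_1,O_2)$ attains at least the average probability. ∎

### A.8 The two classes of targets

**Piecewise smooth targets.** Let $\varphi$ be smooth up to the boundary on each cell of a finite smooth triangulation of $X$. Let $j\not\equiv0$ be its jump across the faces, and $\mathsf n$ their unit normal.

For a bounded function $f$ of bounded variation, mollification at scale $h$ gives $f=f'+f''$ with

$$
\|f'\|^2+h^2\|f''\|_{H^1}^2\lesssim h\,\|f\|_\infty\|f\|_{BV}.
$$

This proves (A1) with $r=1/2$. With (F1), it also gives $\|\operatorname{Op}_h(a)f\|^2\lesssim h\|f\|_\infty\|f\|_{BV}$.

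Cutting $\varphi$ off within distance $\delta$ of the codimension-two skeleton changes it by a bounded function of $BV$ norm $O(\delta)$. So it suffices to prove (A2) when $\varphi$ vanishes near that skeleton.

Up to an $H^1$ function, which contributes $O(h)$ in norm, $\varphi$ is then a finite sum of disjointly supported terms $j(z')\psi(z_p)1_{z_p>0}$. Here $z_p$ is the signed distance to a face, $z'$ is a coordinate on the face, and $\psi$ is a cutoff equal to one near $0$. By (F1), each term may be treated separately in its own chart, with error $o(h^{1/2})$ in norm.

For large $\xi_p$, the Fourier transform of $\psi1_{z_p>0}$ is $1/(i\xi_p)$ up to a rapidly decreasing error. Since $\hat j$ decreases rapidly, we may replace $a(z,h\xi',h\xi_p)$ by $a(z,0,h\xi_p)$ with error $o(h^{1/2})$. At $z_p=hy$, the filtered term then converges in $L^2(dz'\,dy)$ to

$$
\frac{j(z')}{2\pi}\int_{\mathbb R}e^{iyt}\,a\big((z',0),t\mathsf n\big)\,\frac{dt}{it}.
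$$

Plancherel's identity in $y$ gives

$$
h^{-1}\|\operatorname{Op}_h(a)\varphi\|^2\to\frac1{2\pi\operatorname{vol}X}\int j(x)^2\int_{\mathbb R}|a(x,t\mathsf n)|^2\,\frac{dt}{t^2}\,d\mathcal H^{p-1}(x).
$$

This is (A2), with the measure described in Section 3.1.

**Gaussian targets.** Let $\varphi$ be a centered real Gaussian field whose covariance $Q$ is a classical operator of order $-p-2r$, with positive principal symbol $\mathsf q$. Its variance is bounded, and by (F1) its coefficient on a normalized harmonic of degree $N$ has variance $O(N^{-p-2r})$. This gives (A1).

Next, $\mathbb E\|\operatorname{Op}_h(a)\varphi\|^2=\operatorname{tr}\big(\operatorname{Op}_h(a)\,Q\operatorname{Op}_h(a)^*\big)$. The symbol calculus evaluates this trace as

$$
(2\pi)^{-p}\int_{T^*X}|a(x,h\xi)|^2\,\mathsf q(x,\xi)+O(h^{2r+1}).
$$

Rescaling $\xi$ gives (A2), with $\mu$ having density proportional to $\mathsf q(x,w)$. ∎
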